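\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hV}{\hat{\mathbb{V}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ave}{Ave}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{notat}{Notation}
\newtheorem{rmk}{Remark}

\title{A short proof of convergence for the multi-target linear shrinkage covariance estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-target linear shrinkage estimates a covariance matrix from the sample covariance and a family of fixed matrices. Oriol (2024) proved that an explicit estimator of this type converges to the oracle under Kolmogorov asymptotics, with known or unknown mean. We give a short, self-contained proof of this theorem in both settings. It uses one pathwise inequality, one moment bound and an averaging identity. It also gives a finite-sample bound and removes three hypotheses from the original statement.
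\end{abstract}

\section{Introduction and related work}

The sample covariance $S$ is a poor estimator of the population covariance $\Sigma$ when the dimension $p$ is comparable to the sample size $n$. Linear shrinkage replaces it by $c_0S+\sum_{a=1}^N c_aT_a$, where the targets $T_a$ are fixed matrices. The combination closest to $\Sigma$ is called the oracle. It depends on $\Sigma$, and the question is whether coefficients computed from the data can match it asymptotically.

Ledoit and Wolf \cite{LW} showed that they can for the single target $I$, and Oriol and Miot \cite{OM} treated an unknown mean. Estimators with several targets were proposed in \cite{LA,BHM}, with a consistency result for convex weights in \cite{BHM}. Oriol \cite[Theorem 2]{O} proved that an explicit multi-target shrinkage estimator (MTSE) converges in quadratic mean to the oracle when $p=O(n)$ and $N=o(n)$.

The proof in \cite{O}, the only one we know, establishes the convergence of each ingredient of the estimator separately. It bounds fourth moments of $\langle S-\Sigma,T_a\rangle$ by classifying patterns of up to eight sample indices. It then proves quadratic convergence of the variance estimators by further expansions. It also imports several results from \cite{LW,OM}, among them the concentration of $\|S\|^2$ and a lemma on ratios with a random denominator.

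We use none of these steps. Because the shrinkage intensity is truncated to $[0,1]$, the squared distance to the oracle has a pathwise bound with no denominator. The variance estimators enter this bound through a single difference, in which the diagonal terms cancel. Everything that remains is controlled by the fourth moment of the inner product of two independent centered observations. The unknown mean reduces to the known mean by convexity.

Several of our tools are borrowed. The orthogonal splitting of the error and the treatment of the positive semi-definite projection are those of \cite{O}. Shrinkage is also written in terms of a projection on a target subspace in \cite{Th}. The variance formula for U-statistics, and their representation as averages over disjoint blocks, are due to Hoeffding \cite{H48,H63}. Distribution-free unbiased estimators of $\tr\Sigma^2$ appear in \cite{CZZ,HY}, and Touloumis \cite{To} applied such U-statistics to shrinkage. Utpala and Sriperumbudur \cite{US} obtained oracle inequalities from U-statistics, for one fixed target and under Bernstein moment conditions. Their Example 2 identifies formula \eqref{eq:VS} below as a U-statistic, and our Lemma \ref{lem:rep} is a coordinatewise version of that fact. Our contribution is the pair of estimates in Lemmas \ref{lem:path} and \ref{lem:mom}, and the resulting proof.

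Section 2 sets the notation and hypotheses. Section 3 defines the estimators, states the results and explains the idea of each proof. Section 4 discusses limitations. The unknown mean formulas are in Appendix A, and the complete proofs are in Appendix B.

\section{Notation, definitions and hypotheses}

Throughout, $n\geq4$. The dimension, the distribution and the targets may depend on $n$, and we omit this index.

\begin{notat}[Observations]
The vectors $x_1,\dots,x_n\in\R^p$ are i.i.d., with mean $\mu$ and covariance $\Sigma=\Gamma\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\,\Gamma^T$, where $\Gamma$ is orthogonal. We write $\tilde x_k=x_k-\frac1n\sum_l x_l$. For a random vector $u\in\R^p$, we set
\[
M(u)=\frac1p\sum_{i=1}^p\E\big[(\Gamma^Tu)_i^8\big].
\]
\end{notat}

\begin{notat}[Norm]
For $p\times p$ matrices, $\langle A,B\rangle=\tr(AB^T)/p$ and $\|A\|^2=\langle A,A\rangle$. The Euclidean norm on $\R^p$ is $|\cdot|$. The nearest-point projection on the cone of positive semi-definite matrices is $\mathcal P_+$. It is $1$-Lipschitz and fixes $\Sigma$.
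\end{notat}

\begin{dft}[Empirical covariance]
With known mean, $S=\frac1n\sum_k(x_k-\mu)(x_k-\mu)^T$. With unknown mean, $S=\frac1{n-1}\sum_k\tilde x_k\tilde x_k^T$.
\end{dft}

\begin{dft}[Set of targets]
The targets $T_1,\dots,T_N$, $N\geq1$, are deterministic orthonormal symmetric matrices. We complete them into an orthonormal basis $T_1,\dots,T_D$ of the space of symmetric matrices. In this space, $P$ and $Q$ are the orthogonal projections on the span of the targets and on its orthogonal complement.
\end{dft}

The constants $K_1$ and $K_2$ below do not depend on $n$.

\begin{as}[Dimension]\label{as:dim}
$p/n\leq K_1$.
\end{as}

\begin{as}[Moments]\label{as:mom}
$M(x_1)\leq K_2$.
\end{as}

\begin{as}[Number of targets]\label{as:N}
$N=o(n)$.
\end{as}

All three are assumed in \cite{O}. That paper makes three more hypotheses, which we do not need: a bound on $\E[\langle x_1x_1^T,T_a\rangle^4]$ for each target (the second half of its Assumption 2), a condition on quadruples of distinct coordinates (its Assumption 4), and $QS\neq0$ almost surely (its Assumption 5).

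\section{Oracle and bona fide estimator}

The span of $S,T_1,\dots,T_N$ is the orthogonal sum of the span of the targets and of $\R\,QS$. Projecting $\Sigma$ on it, and then on the cone, gives the oracle of \cite{O}.

\begin{dft}[Oracle estimator]
With $d^2=\|QS\|^2=\|S\|^2-\sum_{a\leq N}\langle S,T_a\rangle^2$,
\[
c_0^*=\frac{\langle QS,Q\Sigma\rangle}{d^2},\qquad \Sigma^*=\mathcal P_+\big(P\Sigma+c_0^*\,QS\big).
\]
\end{dft}

\begin{dft}[Known mean - Variance estimators]
With $u_k=x_k-\mu$, and for any symmetric matrix $T$,
\[
\hV(S)=\sum_{k=1}^n\frac{\|u_ku_k^T-S\|^2}{n(n-1)},\qquad
\hV(\langle S,T\rangle)=\sum_{k=1}^n\frac{\langle u_ku_k^T-S,T\rangle^2}{n(n-1)}.
\]
\end{dft}

Their counterparts for an unknown mean are recalled in Appendix A.

\begin{dft}[Bona fide estimator]
Let
\[
\hat v=\hV(S)-\sum_{a\leq N}\hV(\langle S,T_a\rangle),\qquad
\hat c_0=1-\frac{\hat v}{d^2},\qquad c_0=\min\big((\hat c_0)_+,1\big).
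\]
The MTSE is
\[
S^*=\mathcal P_+\Big(c_0S+(1-c_0)\sum_{a\leq N}\langle S,T_a\rangle T_a\Big)=\mathcal P_+\big(PS+c_0\,QS\big).
\]
\end{dft}

If $d=0$, the values of $c_0$ and $c_0^*$ are irrelevant and we set both to $0$. Then $S^*=S$, as prescribed in \cite{O}.

\begin{rmk}
The displayed definition in \cite{O} prints the factor $1-c_0$ twice, once inside the target coefficients and once in front of their sum. This is a misprint. The plug-in rule described there gives a single factor, and the proof of Theorem 2 there concerns the estimator above.
\end{rmk}

We compare $S^*$ with $\Sigma^*$ through the quantities
\[
\Delta=S-\Sigma,\qquad W=\|Q\Delta\|^2-\hat v,
\]
and through the following convex function of a symmetric matrix $A$ and a real number $w$:
\[
\Phi(A,w)=\|PA\|^2+2|\langle A,Q\Sigma\rangle|+|w|.
\]

\begin{lem}[Pathwise bound]\label{lem:path}
For every sample, $\|S^*-\Sigma^*\|^2\leq\Phi(\Delta,W)$.
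\end{lem}

The idea is that two numbers in $[0,1]$ have a squared difference no larger than their absolute difference. Removing this square cancels the denominator $d^2$. The Cauchy--Schwarz inequality covers the case $c_0^*\notin[0,1]$.

Next, for a list $u=(u_1,\dots,u_m)$ of $m\geq2$ vectors, put $Z_k=u_ku_k^T-\Sigma$ and
\[
\Delta[u]=\frac1m\sum_kZ_k,\qquad W[u]=\frac1{m(m-1)}\sum_{k\neq l}\langle QZ_k,QZ_l\rangle.
\]

\begin{lem}[Moment bound]\label{lem:mom}
Let $u_1,\dots,u_m$ be i.i.d.\ and centered, with covariance $\Sigma$. If $\sqrt{pM(u_1)}/m\leq\varepsilon<\infty$, then
\[
\E\,\Phi(\Delta[u],W[u])\leq(\sqrt N+2)\,\varepsilon+2\|\Sigma\|\sqrt\varepsilon.
\]
\end{lem}

All three terms of $\Phi$ are bounded through the Hilbert--Schmidt norm of the covariance operator of $Z_1$, and this norm is at most $\sqrt{pM(u_1)}$.

\begin{lem}[Representation]\label{lem:rep}
With known mean, $(\Delta,W)=(\Delta[u],W[u])$, where $u_k=x_k-\mu$ and $m=n$. With unknown mean, $(\Delta,W)$ is the average of $(\Delta[u^\pi],W[u^\pi])$ over the permutations $\pi$ of $\{1,\dots,n\}$, where
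\[
u_k^\pi=\frac{x_{\pi(2k-1)}-x_{\pi(2k)}}{\sqrt2},\qquad 1\leq k\leq m=\lfloor n/2\rfloor.
\]
\end{lem}

This is an algebraic identity. Each list $u^\pi$ is a centered i.i.d.\ sample with covariance $\Sigma$, so Lemma \ref{lem:mom} serves both settings. The theorem follows by combining the three lemmas.

\begin{thm}[Loss convergence]\label{thm:main}
Let $\varepsilon_n=16\sqrt{K_2\,p}/n$ and $\rho_n=(\sqrt N+2)\,\varepsilon_n+2K_2^{1/4}\sqrt{\varepsilon_n}$. Under Assumption \ref{as:mom}, with known or unknown mean,
\[
\E\|S^*-\Sigma^*\|^2\leq\rho_n,\qquad
\E\Big|\|S^*-\Sigma\|^2-\|\Sigma^*-\Sigma\|^2\Big|\leq\rho_n+2K_2^{1/4}\sqrt{\rho_n}.
\]
Under Assumptions \ref{as:dim} to \ref{as:N}, $\rho_n=O(\sqrt{N/n}+n^{-1/4})$, so both expectations tend to $0$.
\end{thm}

This contains Theorem 2 of \cite{O}. The bound also shows that Assumptions \ref{as:dim} and \ref{as:N} can be replaced by the single weaker condition $Np=o(n^2)$.

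\section{Limitations}

We keep the i.i.d.\ sampling and the eighth moments of \cite{O}. The experiments of that paper suggest that fourth moments suffice, and we do not address this question. We do not claim that the rate or the constants are optimal. The quadratic convergence of the individual variance estimators \cite[Theorem 1]{O} is neither used nor reproved.

\section{Conclusion}

The convergence of the MTSE to the oracle follows from a pathwise inequality and from the second moments of a sample mean and of a degenerate U-statistic. The same computation covers known and unknown mean, and its only distributional hypothesis is the bound on the average eighth moment.

\appendix

\section{Unknown mean formulas}

Let $\nu=n(n-2)(n-3)$. We recall the estimators of \cite[Appendix A]{O}, multiplied by $\nu$.

\begin{dft}[Unknown mean - Variance estimators]
For any symmetric matrix $T$,
\begin{align*}
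\nu\,\hV(S)&=n(n-1)^2\,\bar b^2-(n-3)\|S\|^2-(n-1)\frac{(\tr S)^2}{p},\\
\nu\,\hV(\langle S,T\rangle)&=\frac{n(n-1)^2}{p}\,\bar b_T^2+\frac{(n-1)(n-3)}{p}\langle ST,TS\rangle-(n^2-2n-1)\langle S,T\rangle^2,
\end{align*}
where
\[
\bar b^2=\frac1{n^2}\sum_k\Big\|\frac n{n-1}\tilde x_k\tilde x_k^T-S\Big\|^2,\qquad
\bar b_T^2=\frac p{(n-1)^2}\sum_k\langle\tilde x_k\tilde x_k^T,T\rangle^2-\frac1n\langle ST,TS\rangle.
\]
\end{dft}

To collect terms, note that $\bar b^2=(n-1)^{-2}\sum_k\|\tilde x_k\tilde x_k^T\|^2-\|S\|^2/n$, and put
\[
s=\langle S,T\rangle,\qquad g_{ij}=\langle\tilde x_i\tilde x_j^T,T\rangle,\qquad q=\sum_ig_{ii}^2,\qquad
r=\sum_{i,j}g_{ij}^2=\frac{(n-1)^2}{p}\langle ST,TS\rangle.
\]
The definitions then read
\begin{align}
\nu\,\hV(S)&=n\sum_k\|\tilde x_k\tilde x_k^T\|^2-(n-1)\Big(\frac{(\tr S)^2}{p}+\|S\|^2\Big)-(n^2-2n-1)\|S\|^2,\label{eq:VS}\\
\nu\,\hV(\langle S,T\rangle)&=nq-\frac{2r}{n-1}-(n^2-2n-1)s^2.\label{eq:VT}
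\end{align}

\section{Theoretical proofs}

\subsection{Proof of Lemma \ref{lem:path}}

Let $z,t\in\R$ and $c=\min(z_+,1)$. We claim that
\begin{equation}\label{eq:clip}
(c-t)^2\leq|z-t|+(t^2-t)_+.
\end{equation}
If $t\in[0,1]$, this follows from $|c-t|\leq\min(1,|z-t|)$. If $t>1$, write
\[
(t-c)^2=(t-c)(1-c)+(t-c)(t-1).
\]
The second term is at most $t^2-t$. The first vanishes if $c=1$; otherwise $z\leq c$, and it is at most $t-z$. The case $t<0$ follows on replacing $(z,c,t)$ by $(1-z,1-c,1-t)$.

Let $L=\langle\Delta,Q\Sigma\rangle$ and suppose $d>0$. The definitions and the Cauchy--Schwarz inequality give
\[
(\hat c_0-c_0^*)\,d^2=\langle QS,Q\Delta\rangle-\hat v=W+L,\qquad
\big((c_0^*)^2-c_0^*\big)\,d^2\leq\|Q\Sigma\|^2-\langle QS,Q\Sigma\rangle=-L.
\]
So \eqref{eq:clip} yields $(c_0-c_0^*)^2d^2\leq|W|+2|L|$, which also holds when $d=0$. Since $\mathcal P_+$ is $1$-Lipschitz and $P\Delta$ is orthogonal to $QS$,
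\[
\|S^*-\Sigma^*\|^2\leq\|P\Delta\|^2+(c_0-c_0^*)^2d^2\leq\Phi(\Delta,W).
\]

\subsection{Proof of Lemma \ref{lem:mom}}

Let $y=\Gamma^Tu_1$. We have $(u_1^Tu_2)^2\leq\frac12(|u_1|^4+|u_2|^4)$. By symmetry, and then integrating over $u_2$,
\[
\E\big[(u_1^Tu_2)^4\big]\leq\E\big[(u_1^Tu_2)^2|u_1|^4\big]=\E\big[(u_1^T\Sigma u_1)\,|u_1|^4\big]
=\sum_{i,j,k=1}^p\E\big[\lambda_iy_i^2y_j^2y_k^2\big]\leq p^3M(u_1).
\]
The last step uses $\lambda_iy_i^2y_j^2y_k^2\leq\frac14(\lambda_i^4+y_i^8+y_j^8+y_k^8)$ and $\lambda_i^4=(\E y_i^2)^4\leq\E y_i^8$.

Let $C_{ab}=\E[\langle Z_1,T_a\rangle\langle Z_1,T_b\rangle]$ for $1\leq a,b\leq D$. The variable $\langle Z_1,Z_2\rangle$ is obtained from $\langle u_1u_1^T,u_2u_2^T\rangle=(u_1^Tu_2)^2/p$ by centering conditionally on $u_1$, and then conditionally on $u_2$. Centering does not increase the second moment. Hence, expanding in the basis and using independence,
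\begin{equation}\label{eq:HS}
\sum_{a,b}C_{ab}^2=\E\big[\langle Z_1,Z_2\rangle^2\big]\leq p^{-2}\,\E\big[(u_1^Tu_2)^4\big]\leq pM(u_1)\leq m^2\varepsilon^2.
\end{equation}

The $Z_k$ are independent and centered. In particular, the variables $\langle QZ_k,QZ_l\rangle$, $k<l$, are centered and pairwise uncorrelated. From \eqref{eq:HS}, with Cauchy--Schwarz in the first two lines,
\begin{align*}
\E\|P\Delta[u]\|^2&=\frac1m\sum_{a\leq N}C_{aa}\leq\sqrt N\,\varepsilon,\\
\E\big[\langle\Delta[u],Q\Sigma\rangle^2\big]&=\frac1m\sum_{a,b>N}C_{ab}\langle\Sigma,T_a\rangle\langle\Sigma,T_b\rangle\leq\varepsilon\|\Sigma\|^2,\\
\E\big[W[u]^2\big]&=\frac2{m(m-1)}\sum_{a,b>N}C_{ab}^2\leq4\varepsilon^2.
\end{align*}
The last two lines give $\E|\langle\Delta[u],Q\Sigma\rangle|\leq\|\Sigma\|\sqrt\varepsilon$ and $\E|W[u]|\leq2\varepsilon$, and the lemma follows.

\subsection{Proof of Lemma \ref{lem:rep}}

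Fix a symmetric matrix $T$. Let $s=\langle S,T\rangle$ and $h_k=\langle u_ku_k^T,T\rangle$, with $u=u^\pi$ if the mean is unknown. Let $\Ave$ denote the average over the pairs $k\neq l$, and also over $\pi$ if the mean is unknown. It suffices to check that
\begin{equation}\label{eq:three}
s=\Ave h_k,\qquad s^2-\hV(\langle S,T\rangle)=\Ave h_kh_l,\qquad \hV(S)=\sum_{a=1}^D\hV(\langle S,T_a\rangle).
\end{equation}
Indeed, the first identity, for all $T$, is the assertion about $\Delta$. With $\sigma=\langle\Sigma,T\rangle$, the first two give
\[
\langle\Delta,T\rangle^2-\hV(\langle S,T\rangle)=\Ave\,(h_k-\sigma)(h_l-\sigma)=\Ave\,\langle Z_k,T\rangle\langle Z_l,T\rangle.
\]
Summing over $T=T_a$, $a>N$, and using the third identity, we get $W=\Ave\,\langle QZ_k,QZ_l\rangle$, as required.

\paragraph{Known mean} The first identity is the definition of $S$, and the third is Parseval's identity. The second follows from $\sum_{k\neq l}h_kh_l=n(n-1)s^2-\sum_k(h_k-s)^2$.

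\paragraph{Unknown mean} We use the notation of Appendix A. The array $(g_{ij})$ is symmetric, its rows sum to zero, and its trace is $\tau=(n-1)s$. Put
\[
f_{ij}=\tfrac12\big\langle(x_i-x_j)(x_i-x_j)^T,T\big\rangle=\tfrac12(g_{ii}+g_{jj})-g_{ij},
\]
so that $h_k=f_{\pi(2k-1)\pi(2k)}$. Then $f_{ii}=0$ and
\[
\sum_jf_{ij}=\frac{ng_{ii}+\tau}2,\qquad\sum_{i,j}f_{ij}=n\tau,\qquad\sum_{i,j}f_{ij}^2=\frac{nq+\tau^2}2+r.
\]
The middle formula gives $\Ave h_k=n\tau/(n(n-1))=s$.

Next, $\Ave h_kh_l$ is the average of $f_{ij}f_{i'j'}$ over the $(n-1)\nu$ quadruples of distinct indices. By inclusion--exclusion,
\begin{align*}
(n-1)\nu\Ave h_kh_l&=\Big(\sum_{i,j}f_{ij}\Big)^2-4\sum_i\Big(\sum_jf_{ij}\Big)^2+2\sum_{i,j}f_{ij}^2\\
&=n^2\tau^2-(n^2q+3n\tau^2)+(nq+\tau^2+2r)\\
&=(n^2-3n+1)\tau^2-n(n-1)q+2r.
\end{align*}
Divide by $n-1$ and use $(n-1)(n^2-3n+1)=\nu+(n^2-2n-1)$. By \eqref{eq:VT}, the right side becomes $\nu s^2-\nu\hV(\langle S,T\rangle)$, which is the second identity.

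Finally, sum \eqref{eq:VT} over $T=T_1,\dots,T_D$. By Parseval's identity, $s^2$ sums to $\|S\|^2$ and $g_{ij}^2$ sums to
\[
\big\|\tfrac12(\tilde x_i\tilde x_j^T+\tilde x_j\tilde x_i^T)\big\|^2=\frac{|\tilde x_i|^2|\tilde x_j|^2+(\tilde x_i^T\tilde x_j)^2}{2p}.
\]
So $q$ sums to $\sum_k\|\tilde x_k\tilde x_k^T\|^2$, and $2r$ sums to $(n-1)^2\big((\tr S)^2/p+\|S\|^2\big)$. We obtain \eqref{eq:VS} term by term, which is the third identity.

\subsection{Proof of Theorem \ref{thm:main}}

Each list $u$ or $u^\pi$ in Lemma \ref{lem:rep} is i.i.d.\ and centered, with covariance $\Sigma$. The functional $M^{1/8}$ is an $L^8$ norm, and $M(\mu)\leq M(x_1)\leq K_2$ by Jensen's inequality. With known mean, we therefore have $M(u_1)\leq2^8K_2$ and $m=n$. With unknown mean, $M(u_1^\pi)\leq2^4K_2$ and $m\geq n/4$. In both cases Lemma \ref{lem:mom} applies with $\varepsilon=\varepsilon_n$. Moreover, $\|\Sigma\|^4\leq\frac1p\sum_i\lambda_i^4\leq K_2$. The three lemmas and the convexity of $\Phi$ give
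\[
\E\|S^*-\Sigma^*\|^2\leq\E\,\Phi(\Delta,W)\leq\rho_n.
\]

The orthogonal projection of $\Sigma$ on a linear subspace lies within distance $\|\Sigma\|$ of $\Sigma$, and $\mathcal P_+$ does not increase this distance. Thus $\|\Sigma^*-\Sigma\|\leq\|\Sigma\|\leq K_2^{1/4}$ for every sample, and
\[
\Big|\|S^*-\Sigma\|^2-\|\Sigma^*-\Sigma\|^2\Big|\leq\|S^*-\Sigma^*\|^2+2K_2^{1/4}\|S^*-\Sigma^*\|.
\]
Taking expectations gives the second bound. Under Assumption \ref{as:dim}, $\varepsilon_n=O(n^{-1/2})$, so $\rho_n=O(\sqrt{N/n}+n^{-1/4})$. This tends to $0$ by Assumption \ref{as:N}. \qed

\begin{thebibliography}{99}

\bibitem{BHM} D. Bartz, J. H\"ohne and K.-R. M\"uller (2014). Multi-target shrinkage. arXiv:1412.2041.

\bibitem{CZZ} S. X. Chen, L.-X. Zhang and P.-S. Zhong (2010). Tests for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.} 105, 810--819.

\bibitem{HY} T. Himeno and T. Yamada (2014). Estimations for some functions of covariance matrix in high dimension under non-normality and its applications. \emph{J. Multivariate Anal.} 130, 27--44.

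\bibitem{H48} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem{H63} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{LA} T. Lancewicki and M. Aladjem (2014). Multi-target shrinkage estimation for covariance matrices. \emph{IEEE Trans. Signal Process.} 62, 6380--6390.

\bibitem{LW} O. Ledoit and M. Wolf (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.

\bibitem{O} B. Oriol (2024). Analysis of a multi-target linear shrinkage covariance estimator. arXiv:2405.20086.

\bibitem{OM} B. Oriol and A. Miot (2023). Ledoit-Wolf linear shrinkage with unknown mean. arXiv:2304.07045.

\bibitem{Th} M. A. Thornton (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.

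\bibitem{To} A. Touloumis (2015). Nonparametric Stein-type shrinkage covariance matrix estimators in high-dimensional settings. \emph{Comput. Statist. Data Anal.} 83, 251--261.

\bibitem{US} S. Utpala and B. K. Sriperumbudur (2022). Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357.

\end{thebibliography}

\end{document}
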